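# ON THE EXACT ORDER OF CONVEXLIKENESS IN MULTIFUNCTION OPTIMIZATION WITH PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multifunction optimization problems that are convexlike in the parameter at the optimal state, while at nearby states only $m$ parameters from a representative set can be mixed with the optimal one. The equality constraint is Lipschitz in the state, and its strict derivative at the solution has a range of finite codimension $d$. Under differentiability and semicontinuity assumptions on the other data, we find the least $m$ that ensures the Fritz John condition on a nonzero state space. It is $d$ if $d\ge2$ and the target space of the equality constraint has density character less than the continuum. In all other cases it is $d+1$.

*Key words and phrases.* Multifunction optimization, Fritz John condition, convexlikeness, finite codimension, Lusternik theorem, density character.

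## 1. Introduction

Multiplier rules for problems that are smooth in a state variable and convexlike in a parameter go back to Ioffe and Tihomirov [7], and were extended to vector problems in [10]. Following Corley's work [3] on multifunctions, Khanh and Luu [8] studied the problem

$$\min F(x,u),\qquad G(x,u)\cap(-M)\ne\emptyset,\qquad p(x,u)=0. \tag{$\tilde P$}$$

Here $X,Y,Z,W$ are real Banach spaces and $U$ is a set without structure. The data are multifunctions $F:X\times U\rightsquigarrow Y$, $G:X\times U\rightsquigarrow Z$ and a map $p:X\times U\to W$. The ordering cones $K\subset Y$ and $M\subset Z$ are convex, contain zero and have interior points.

We fix a feasible pair $(x_0,u_0)$ and points $f_0\in F(x_0,u_0)$, $g_0\in G(x_0,u_0)\cap(-M)$. The triple $(x_0,u_0;f_0)$ is a *local weak minimum* if $F(x,u)$ misses $f_0-\operatorname{int}K$ for all feasible $(x,u)$ with $x$ near $x_0$. We write

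$$H=F\times G,\qquad Q=K\times M,\qquad h_0=(f_0,g_0),$$

$$E(x,u)=(H(x,u)+Q)\times\{p(x,u)\},\qquad E(x,V)=\bigcup_{v\in V}E(x,v),$$

and fix $e\in\operatorname{int}Q$. The dual cones are $K^*$ and $M^*$, and $M_0^*=\{\mu\in M^*:\langle\mu,g_0\rangle=0\}$. A *closed convex process* is a multifunction whose graph is a closed convex cone. The least cardinality of a dense subset of $W$ is $\operatorname{dens}W$, and $\mathfrak c$ is the cardinality of $\mathbb R$.

**Definition 1.** Let $U_1,\dots,U_k\subset U$. We call $(F,G,p)(x,\cdot)$ *convexlike in* $(U_1,\dots,U_k)$ if $\sum_i\gamma_iE(x,U_i)\subset E(x,U)$ whenever $\gamma_i\ge0$ and $\sum_i\gamma_i=1$.

For $k=2$ this is the form of Fan's notion [5] used in [8].

**Definition 2.** Let $m\ge1$. Problem $(\tilde P)$ is *convexlike of order $m$* at $(x_0,u_0)$ if $E(x_0,U)$ is convex and there is $V\subset U$ such that

- $E(x_0,V)=E(x_0,U)$;
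- for all $x$ near $x_0$, $(F,G,p)(x,\cdot)$ is convexlike in $(V,\dots,V,\{u_0\})$, with $m$ copies of $V$.

The smooth-convex principle of [7] requires $E(x,U)$ to be convex for every $x$ near $x_0$, which gives all orders. It allows the range of $A=p_x(x_0,u_0)$ to have any finite codimension $d$. The hypothesis of [8] is only the case $m=1$, $V=U$, but there $d=0$. Finite codimension is left for later study at the end of [8]. The sequel [9], whose text we have not been able to consult, gives further multiplier rules under relaxed assumptions.

This suggests a question: *for a given operator $A$, what is the least order $m(A)$ that ensures the Fritz John condition?* We answer it for $X\ne\{0\}$ and $d<\infty$, in the class of problems satisfying the regularity assumptions (i)–(iii) of Theorem 1:

$$m(A)=\begin{cases}d&\text{if } d\ge2\text{ and }\operatorname{dens}W<\mathfrak c,\\ d+1&\text{otherwise.}\end{cases}\tag{1}$$

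For example, when $d\ge2$ the answer is $d$ for $W=C[0,1]\times\mathbb R^n$ and $d+1$ for $W=L^\infty[0,1]\times\mathbb R^n$.

The sufficiency of $d+1$ is an adaptation of the classical argument with a simplex of variations; compare [7] and the account of packets of needle variations in [4]. To our knowledge, the saving of one parameter and the matching lower bounds are new. The saving rests on a counting argument akin to the one behind Bagemihl's ambiguous point theorem [1], and to the usual proof that the Sorgenfrey line has no countable base.

## 2. Main results

We need the Lusternik–Graves iteration, with some information on how the solution depends on the equation.

**Lemma 1.** *Let $L:\Xi\to W_1$ be a bounded linear surjection of Banach spaces, and let $\Omega\subset\Xi$ be the closed ball of radius $\rho>0$ about zero. There are $c>0$ and $\Omega_0\subset\Omega$, with $|\Omega_0|\le\max\{\aleph_0,\operatorname{dens}W_1\}$, having the following property. Let $\mathcal R$ be the set of $\frac1{2c}$-Lipschitz maps $r:\Omega\to W_1$ with $\|r(0)\|\le\frac{\rho}{2c}$. Then there is a map $\zeta:\mathcal R\to\overline{\Omega_0}$, continuous for pointwise convergence on $\Omega_0$, such that*

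$$L\zeta(r)+r(\zeta(r))=0,\qquad\|\zeta(r)\|\le2c\|r(0)\|.$$

*Proof.* By the Bartle–Graves theorem [2], $L$ has a continuous right inverse $\sigma$ with $\|\sigma(w)\|\le c\|w\|$ for some $c>0$. The set $\Omega\cap\operatorname{span}\sigma(W_1)$ has a dense subset $\Omega_0$ of the stated cardinality. Put

$$\zeta_0=0,\qquad w_k=L\zeta_k+r(\zeta_k),\qquad\zeta_{k+1}=\zeta_k-\sigma(w_k).$$

Then $w_{k+1}=r(\zeta_{k+1})-r(\zeta_k)$. By induction, $\|w_k\|\le2^{-k}\|r(0)\|$, $\|\zeta_k\|\le2c\|r(0)\|$ and $\zeta_k\in\overline{\Omega_0}$. So $\zeta_k$ converges, uniformly in $r$, to a solution $\zeta(r)$.

The members of $\mathcal R$ share a Lipschitz constant, so evaluation is jointly continuous on $\mathcal R\times\overline{\Omega_0}$. Hence every $\zeta_k$ is continuous in $r$, and so is the limit. ∎

**Theorem 1** (Fritz John necessary condition). *Assume that*

(i) *$p(\cdot,u_0)$ is strictly differentiable at $x_0$ with derivative $A$, $d=\operatorname{codim}AX<\infty$, and each $p(\cdot,u)$ is Lipschitz near $x_0$, the constant and the neighborhood depending on $u$;*

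(ii) *$H':X\rightsquigarrow Y\times Z$ is a closed convex process with domain $X$ such that, for all $\xi\in X$, $h'\in H'(\xi)$ and $\varepsilon>0$, there is $\delta>0$ with*

$$h_0+t(h'+\varepsilon e)\in H(x_0+t(\xi+\eta),u_0)+Q\qquad(0<t\le\delta,\ \|\eta\|\le\delta);$$

(iii) *for all $u\in U$, $h\in H(x_0,u)$ and $\varepsilon>0$, one has $h+\varepsilon e\in H(x,u)+Q$ for all $x$ near $x_0$;*

(iv) *$(\tilde P)$ is convexlike of order $m$ at $(x_0,u_0)$.*

*Suppose that either*

(a) *$m=d+1$, or*

(b) *$m=d\ge2$ and $\operatorname{dens}W<\mathfrak c$.*

*If $(x_0,u_0;f_0)$ is a local weak minimum, then some nonzero $(\lambda,\mu,\nu)\in K^*\times M_0^*\times W^*$ satisfies*

$$\langle(\lambda,\mu),H'(\xi)+H(x_0,u)-h_0\rangle+\langle\nu,A\xi+p(x_0,u)\rangle\subset\mathbb R_+\tag{2}$$

*for all $(\xi,u)\in X\times U$.*

*Proof.* Take $x_0=0$ and suppose that no multipliers exist. The range $AX$ is closed, since it has finite codimension. Put $E=E(0,U)$ and

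$$C=\{(h'+h-h_0,\ A\xi+w):\ \xi\in X,\ h'\in H'(\xi),\ (h,w)\in E\},$$

$$D=\operatorname{int}K\times(\operatorname{int}M+\mathbb R_+g_0),\qquad\tilde C=C+(D\times\{0\}).$$

The set $C$ is convex and contains zero, and $D$ is an open convex cone.

*Step 1. Zero is an interior point of $\tilde C$.* The $W$-components of $E$ span $W$ modulo $AX$, since otherwise (2) holds with some nonzero $(0,0,\nu)$. Choose $d$ of them, $w^1,\dots,w^d$, forming a basis modulo $AX$. By the open mapping theorem,

$$O=\Big\{A\xi+\sum\gamma_iw^i:\ \|\xi\|<1,\ \gamma_i>0,\ \sum\gamma_i<1\Big\}$$

is open.

By Robinson's theorem [13], a closed convex process between Banach spaces with full domain satisfies $\sup_{\|\xi\|\le1}\operatorname{dist}(0,H'(\xi))<\infty$. Also $E$ is convex and contains $(h_0,0)$. So for each $w\in O$ there is $(y,w)\in C$ with $y$ in a fixed bounded set. Since $D$ contains balls of arbitrarily large radius, $\tilde C$ contains the product of a ball and $O$.

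If $0\notin\operatorname{int}\tilde C$, a nonzero continuous functional $(\lambda,\mu,\nu)$ is therefore nonnegative on $\tilde C$. As $0\in C$ and $0\in\overline D$, it is nonnegative on both $\overline D\times\{0\}$ and $C$. This gives $\lambda\in K^*$, $\mu\in M_0^*$ and (2), contrary to our supposition.

*Step 2. A family of descent parameters.* By Step 1, we can choose $a_0,\dots,a_d\in W$ with sum zero, spanning $W$ modulo $AX$, such that $(0,a_i)\in\tilde C$. Thus there are $\xi_i\in X$, $h_i'\in H'(\xi_i)$ and $(k_i,w_i)\in E$ with

$$h_i'+k_i-h_0\in-D,\qquad A\xi_i+w_i=a_i.$$

Let $\hat\xi,h',\hat k,\hat w$ be the arithmetic means. Then $h'\in H'(\hat\xi)$ and $A\hat\xi+\hat w=0$. For some $\varepsilon>0$,

$$\hat y:=h'+\hat k-h_0+3\varepsilon e\in-D.\tag{3}$$

The space $W_0=\operatorname{span}\{w_i-\hat w\}$ has dimension at most $d$, and $w_i-\hat w\equiv a_i$ modulo $AX$. Hence $W=AX\oplus W_0$.

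For small $b\in W_0$, the point $\hat w+b$ is a convex combination of the $w_i$ with weights close to $1/(d+1)$. The same combination of the $k_i$ then lies in $\hat k+\varepsilon e-Q$. Let $V$ be as in Definition 2. For each $b$ in some ball $B$ about zero in $W_0$, we can thus choose $v_b\in V$ with

$$(\hat k+\varepsilon e,\ \hat w+b)\in E(0,v_b).$$

Nothing is known about the dependence of $v_b$ on $b$.

Put $\varphi_b(x)=p(x,v_b)-p(0,v_b)$. Let $B_n$ consist of those $b\in B$ for which, on the ball $\|x\|\le1/n$,

$$\hat k+2\varepsilon e\in H(x,v_b)+Q\quad\text{and}\quad\varphi_b\text{ is }n\text{-Lipschitz}.\tag{4}$$

By (i) and (iii), the sets $B_n$ increase to $B$.

*Step 3. The equation for a mixture.* Let

$$\Xi=\Big\{\zeta=(\eta,\beta)\in X\times\mathbb R^m:\sum\beta_i=0\Big\},\qquad\|\zeta\|=\|\eta\|+\sum|\beta_i|.$$

Take $\delta$ from (ii) for $\hat\xi,h',\varepsilon$, and let $\Omega\subset\Xi$ be the closed ball of radius $\rho=\min\{\delta,1/m\}$. For $0<t<1$, $\zeta\in\Omega$ and $\mathbf b=(b_1,\dots,b_m)\in B^m$, write $x=t(\hat\xi+\eta)$ and $\alpha_i=1/m+\beta_i\ge0$. Define

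$$\Psi_{t,\mathbf b}(\zeta)=\frac{1-t}{t}\,p(x,u_0)+\sum\alpha_ip(x,v_{b_i})=A\eta+\sum\alpha_ib_i+r_{t,\mathbf b}(\zeta),$$

where

$$r_{t,\mathbf b}(\zeta)=-tA(\hat\xi+\eta)+\frac{1-t}{t}\big(p(x,u_0)-Ax\big)+\sum\alpha_i\varphi_{b_i}(x).$$

For each fixed $n$ we have two facts.

(A) The supremum norm and the Lipschitz constant of $r_{t,\mathbf b}$ on $\Omega$ tend to zero with $t$, uniformly in $\mathbf b\in B_n^m$.

(B) There is $t_n>0$ such that $\Psi_{t,\mathbf b}$ has no zero in $\Omega$ for any $t\le t_n$ and $\mathbf b\in B_n^m$.

Fact (A) follows from strict differentiability and (4).

For (B), suppose that $\Psi_{t,\mathbf b}(\zeta)=0$ with $t$ small. Apply (iv) with the weights $t\alpha_1,\dots,t\alpha_m,1-t$ to the points supplied by (4) and (ii). We obtain $u\in U$ such that $p(x,u)=0$ and $H(x,u)+Q$ contains

$$(1-t)\big(h_0+t(h'+\varepsilon e)\big)+t(\hat k+2\varepsilon e)=h_0+t\hat y-t^2(h'+\varepsilon e).$$

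By (3), $\hat y=-\hat q-(0,\gamma g_0)$ with $\hat q\in\operatorname{int}Q$ and $\gamma\ge0$. For small $t$, the displayed point therefore lies in

$$(f_0,(1-t\gamma)g_0)-\operatorname{int}Q\subset(f_0-\operatorname{int}K)\times(-M).$$

This contradicts local weak minimality. All the restrictions on $t$ depend on $n$ only, so (B) holds.

*Step 4. Case* (a). Choose $b_1,\dots,b_{d+1}\in B$ with sum zero and spanning $W_0$. They lie in a common $B_n$. We have $\Psi_{t,\mathbf b}=L+r_{t,\mathbf b}$, where $L\zeta=A\eta+\sum\beta_ib_i$ maps $\Xi$ onto $W$. By (A) and Lemma 1, $\Psi_{t,\mathbf b}$ has a zero for small $t$. This contradicts (B).

*Step 5. Case* (b). Now $m=d\ge2$. Choose $\bar b_1,\dots,\bar b_d\in\frac12B$ with sum zero and spanning a hyperplane $W'$ of $W_0$. Choose $w_*\in\frac12B\setminus W'$ and put $W_1=AX\oplus W'$. Let $\ell\in W^*$ vanish on $W_1$, with $\ell(w_*)=1$, and let $\Pi w=w-\ell(w)w_*$.

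For $s,s'\in[0,1]$ put

$$\mathbf b(s,s')=(\bar b_1+sw_*,\ \bar b_2-s'w_*,\ \bar b_3,\dots,\bar b_d).$$

For $\mathbf b=\mathbf b(s,s')$ we have

$$\Pi\Psi_{t,\mathbf b}=L+\Pi r_{t,\mathbf b},\qquad\ell\Psi_{t,\mathbf b}=\alpha_1s-\alpha_2s'+\ell r_{t,\mathbf b},\tag{5}$$

where $L\zeta=A\eta+\sum\beta_i\bar b_i$ maps $\Xi$ onto $W_1$.

Let $\kappa=\operatorname{dens}W$, so that $\aleph_0\le\kappa<\mathfrak c$. A countable union of sets of cardinality at most $\kappa$ cannot cover $[0,1]$. Hence, for some $n$, the set

$$S=\{s\in[0,1]:\mathbf b(s,s)\in B_n^d\}$$

has cardinality greater than $\kappa$. Note that $\mathbf b(s,s')\in B_n^d$ for all $s,s'\in S$.

Apply Lemma 1 to $L$. By (A), we can fix $\tau\le t_n$ with the following properties for $t\le\tau$ and $\mathbf b\in B_n^d$: the $r_{t,\mathbf b}$ are $1$-Lipschitz, $\Pi r_{t,\mathbf b}\in\mathcal R$, and $x$ stays in a ball where (4) holds and $p(\cdot,u_0)$ is continuous. For $s,s'\in S$, solve the first equation of the system $\Pi\Psi=0$, $\ell\Psi=0$, and record the error in the second:

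$$\theta(t,s,s')=\ell\Psi_{t,\mathbf b}\big(\zeta(\Pi r_{t,\mathbf b})\big),\qquad\mathbf b=\mathbf b(s,s').$$

By (B), $\theta$ never vanishes, even when $s=s'$. By Lemma 1 it is continuous in $t\in(0,\tau]$. By (5), (A) and the estimate in Lemma 1, it tends to $(s-s')/d$ as $t\to0$. Consequently

$$\operatorname{sign}\theta(\tau,s,s')=\operatorname{sign}(s-s')\qquad(s\ne s').\tag{6}$$

Give $S$ the weakest topology that makes the following maps continuous:

$$s\mapsto s\in\mathbb R,\qquad s\mapsto\varphi_{\bar b_1+sw_*}\big(\tau(\hat\xi+\eta)\big)\in W\quad\text{for }(\eta,\beta)\in\Omega_0.$$

There are at most $\kappa$ such maps, and their targets have bases of cardinality at most $\kappa$. So $S$ has a base $\mathcal O$ with $|\mathcal O|\le\kappa$.

Fix $s'\in S$. The map $s\mapsto r_{\tau,\mathbf b(s,s')}$ is continuous for pointwise convergence on $\Omega_0$. By Lemma 1 and the common Lipschitz bound, $\theta(\tau,\cdot,s')$ is continuous on $S$. It is nonzero at $s'$, so it has constant sign on some member of $\mathcal O$ containing $s'$. By (6), $s'$ is the least or the greatest element of that member.

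Each member of $\mathcal O$ has at most two such elements. Thus $|S|\le2|\mathcal O|\le\kappa$, a contradiction. ∎

When $W$ is finite-dimensional, degree theory lets us weaken (i) in the manner of Halkin [6], without raising the order.

**Theorem 2.** *If $\dim W<\infty$, Theorem 1 remains true with* (i) *replaced by*

(i′) *$p(\cdot,u_0)$ has a Fréchet derivative $A$ at $x_0$, $d=\operatorname{codim}AX$, and each $p(\cdot,u)$ is continuous in a neighborhood of $x_0$ depending on $u$.*

*Proof.* We may assume $W\ne\{0\}$. We follow the preceding proof, restricting $\eta$ to a finite-dimensional complement of $\ker A$. In both cases $L$ is then an isomorphism and $\Omega$ is compact. Put $\Pi=I$ in case (a). Choose $\varepsilon_0>0$ with $2\varepsilon_0\|\Pi\|<\|L\zeta\|$ on $\partial\Omega$.

In (4), replace the Lipschitz condition by the requirement that $\varphi_b$ be continuous and bounded by $\varepsilon_0$. The sets $B_n$ still increase to $B$, and (B) still holds. In place of (A), there is $\tau\le t_n$ such that, for $\mathbf b\in B_n^m$, the map $(t,\zeta)\mapsto r_{t,\mathbf b}(\zeta)$ is continuous and bounded by $2\varepsilon_0$ on $(0,\tau]\times\Omega$. For each fixed $\mathbf b$, it tends to zero uniformly on $\Omega$ as $t\to0$.

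So $\Pi\Psi_{t,\mathbf b}$ has no zero on $\partial\Omega$ and has Brouwer degree $\pm1$ on $\operatorname{int}\Omega$. In case (a) this contradicts (B).

In case (b), take $S$ as before. For $\Psi=\Psi_{t,\mathbf b(s,s')}$, let $j(t,s,s')$ be the degree at zero of $\Pi\Psi$ on

$$\{\zeta\in\operatorname{int}\Omega:\ell\Psi(\zeta)>0\}.$$

By (B) and compactness, $\Psi$ is bounded away from zero. So this degree is defined and, by homotopy invariance and excision, is unchanged by uniformly small continuous perturbations of $\Psi$. In particular it does not depend on $t$. As $t\to0$, all zeros of $\Pi\Psi$ tend to zero. Hence (5) gives $j=\pm1$ for $s>s'$ and $j=0$ for $s<s'$.

Give $S$ the topology induced by

$$s\mapsto\big(s,\ \varphi_{\bar b_1+sw_*}(\tau(\hat\xi+\cdot))\big)\in\mathbb R\times C(\Omega,W).$$

It has a countable base, and each $j(\tau,\cdot,s')$ is locally constant. As before, every point of $S$ is the least or the greatest element of a basic set. So $S$ is countable, a contradiction. ∎

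We turn to the lower bounds. For a set $V$, let $\Sigma_m(V)$ be the set of functions $\alpha:V\to\mathbb R_+$ with at most $m$ nonzero values, equipped with the $\ell^1$ metric. The next lemma pushes all positive combinations of at most $d$ vectors of $\mathbb R^d$ off the origin at once. The integral over level sets in its proof is the Choquet integral, or Lovász extension [11].

**Lemma 2.** *For any family $(b_v)_{v\in V}$ in $\mathbb R^d$, $d\ge1$, there is a positively homogeneous Lipschitz map $q:\Sigma_d(V)\to\mathbb R^d$ such that*

$$\sum\alpha_vb_v+\varepsilon q(\alpha)\ne0\qquad\text{for all }\alpha\ne0\text{ and }\varepsilon>0.\tag{7}$$

*Proof.* Enlarge $V$ by one new index $\Lambda$ for each proper linear subspace $\Lambda\subset\mathbb R^d$, and choose a unit vector $b_\Lambda\notin\Lambda$. The *span* and the *rank* of a finite index set $I$ are those of $(b_i)_{i\in I}$. Call $I$ *balanced* if it is nonempty and $\sum_{i\in I}\gamma_ib_i=0$ for some numbers $\gamma_i>0$.

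For $0\le j<d$, let $\Delta_j(I)$ be the unit mass at the new index $\operatorname{span}I$ if $I$ is balanced of rank $j$, and zero otherwise. Define finitely supported functions

$$\omega_0=\alpha,\qquad\omega_{j+1}=\omega_j+\frac12\int_0^\infty\Delta_j(\{\omega_j\ge s\})\,ds\qquad(0\le j<d),$$

and put $q(\alpha)=\sum_\Lambda\omega_d(\Lambda)b_\Lambda$.

The level sets of two functions $\omega,\omega'$ differ only for $s$ in a set of measure at most $\|\omega-\omega'\|_1$. So each step is $2$-Lipschitz. Each step is also positively homogeneous. Hence $q$ is Lipschitz and positively homogeneous.

Let $\alpha\ne0$. The vector in (7) is a combination, with positive coefficients, of all the $b_i$ with $i\in I:=\operatorname{supp}\omega_d$. It suffices to show that $I$ is not balanced.

Call step $j$ *active* if some level set $\{\omega_j\ge s\}$, $s>0$, is balanced of rank $j$. Let $s_j$ be the largest such $s$, and put $I_j=\{\omega_j\ge s_j\}$. Level sets are nested, so all those of rank $j$ have the same span $\Lambda_j$. An active step thus adds exactly one new index $\Lambda_j$ to the support, with weight at most $s_j/2$, and changes nothing else. In particular $I_j$ is still a level set of $\omega_{j+1}$. If $j'$ is the next active step, then $I_j$ and $I_{j'}$ are level sets of the same function. Comparing ranks gives $I_j\subsetneq I_{j'}$.

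Suppose that $I$ is balanced, of rank $k$, and that $a$ steps are active. Then $|I|\le d+a$. For each active $j$, the set $I$ contains $I_j$ and the index $\Lambda_j$, so $k>j$. The sets $I_j$, followed by $I$, therefore form a strictly increasing chain of $a+1$ balanced sets. The corresponding linear relations have strictly increasing supports, so they are independent. Hence

$$k\le|I|-(a+1)\le d-1.$$

All active steps precede step $k$, so $\omega_k=\omega_d$. But then $I$ is a balanced level set of $\omega_k$ of rank $k$, and step $k$ is active. This is a contradiction. ∎

**Theorem 3** (sharpness). *Let $X\ne\{0\}$, and let $A:X\to W$ be any bounded linear operator with $1\le d=\operatorname{codim}AX<\infty$. Suppose that either*

(a) *$m=\max\{1,d-1\}$, or*

(b) *$m=d$ and $\operatorname{dens}W\ge\mathfrak c$.*

*Then there is a problem $(\tilde P)$ with real-valued $F,G$ and $p(\cdot,u_0)=A$ that satisfies* (i)–(iv) *at a global minimum but has no nonzero multipliers satisfying* (2). *Here $H'$ is the ordinary derivative. For every $u$, the data are affine in $x$ in case* (a)*, and locally Lipschitz in $x$ and strictly differentiable at $x_0$ in case* (b).

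*Proof.* In both cases we take $K=M=\mathbb R_+$, $x_0=0$, $U=\Sigma_m(V)$ and $u_0=0$, and we identify $v\in V$ with the unit mass at $v$. The data will be affine in $\alpha\in U$, hence convexlike in $(V,\dots,V,\{u_0\})$ with $m$ copies of $V$. Assumptions (i)–(iii) will be clear from the formulas.

(a) We first find $\chi:\mathbb R^d\to\mathbb R^d$ such that, for every $t>0$ and all distinct $b_1,\dots,b_k$ with $k\le m$,

$$b_1+t\chi(b_1),\ \dots,\ b_k+t\chi(b_k)\quad\text{are linearly independent}.\tag{8}$$

For $d=1$, take $\chi(0)=1$ and $\chi=0$ elsewhere.

For $d\ge2$, well-order $\mathbb R^d$ so that each point has fewer than $\mathfrak c$ predecessors, and define $\chi$ by recursion. Let $\mathbb F_b$ be the field generated by the coordinates of $b$ and of all $b',\chi(b')$ with $b'$ preceding $b$. Since $|\mathbb F_b|<\mathfrak c$, we can choose $\chi(b)$ with its $d$ coordinates algebraically independent over $\mathbb F_b$. If (8) failed, the latest point $b$ in a nontrivial relation would satisfy

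$$\chi(b)=t^{-1}\Big(\sum\gamma_i\big(b_i+t\chi(b_i)\big)-b\Big),$$

with at most $d-2$ earlier points $b_i$. The coordinates of $\chi(b)$ would lie in an extension of $\mathbb F_b$ generated by at most $d-1$ numbers $t,\gamma_i$. This is impossible.

Now write $W=AX\oplus\mathbb R^d$ and take $\phi\in X^*\setminus\{0\}$. Let $V=\mathbb R\times W$. For $v=(a_v,w_v)$, let $b_v$ be the $\mathbb R^d$-component of $w_v$. Put

$$F=-\phi(x),\qquad G=\phi(x)+\sum\alpha_va_v,\qquad p=Ax+\sum\alpha_v\big(w_v+\phi(x)\chi(b_v)\big).$$

Then $E(0,V)=E(0,U)=\mathbb R_+\times\mathbb R\times W$, so (iv) holds.

If $\phi(x)>0$ and $G\le0$, then $\alpha\ne0$. Collecting the terms with equal $b_v$ and using (8), we see that $p\ne0$. So $(0,u_0)$ is a global minimum. Condition (2) with $\xi=0$ forces $\mu=0$ and $\nu=0$. Varying $\xi$ then gives $\lambda=0$.

(b) Here we make the state record which parameters are being mixed. Write $W=N\times\mathbb R\times\mathbb R^d$, where $N$ is a closed hyperplane of $AX$ and

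$$Ax=(Tx,\phi(x),0).$$

The map $(T,\phi)$ is onto $N\times\mathbb R$, and $\operatorname{dens}N\ge\mathfrak c$.

Let $V=\mathbb R\times\mathbb R^d$, with $v=(a_v,b_v)$, and well-order it so that each point has fewer than $\mathfrak c$ predecessors. Fewer than $\mathfrak c$ vectors cannot span a dense subspace of $N$. By Riesz's lemma we can therefore choose unit vectors $\psi_v\in N$, each at distance at least $1/2$ from the span of the earlier ones.

If $y=\sum_{i=1}^k\gamma_i\psi_{v_i}$ with $v_1<\dots<v_k$, then $|\gamma_k|\le2\|y\|$, and the sum of the first $k-1$ terms has norm at most $3\|y\|$. By induction, $\sum|\gamma_i|\le(3^k-1)\|y\|$. So $J\alpha=\sum\alpha_v\psi_v$ satisfies

$$\|\alpha-\alpha'\|_1\le9^d\|J\alpha-J\alpha'\|\qquad(\alpha,\alpha'\in\Sigma_d(V)).$$

With $q$ from Lemma 2, the map $J\alpha\mapsto q(\alpha)$ is thus well defined and Lipschitz. Real Lipschitz functions extend from any subset of a metric space [12]. Extending each coordinate gives a Lipschitz map $\tilde q:N\to\mathbb R^d$ with $\tilde q(J\alpha)=q(\alpha)$, and in particular $\tilde q(0)=0$.

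Put $F=-\phi(x)$, $G=-1$ and

$$p(x,\alpha)=\Big(Tx-\phi(x)J\alpha,\quad\phi(x)-\sum\alpha_va_v,\quad\sum\alpha_v\big(b_v+\phi(x)\tilde q(Tx)\big)\Big).$$

The term $\phi(x)\tilde q(Tx)$ is locally Lipschitz and has strict derivative zero at the origin. Assumption (iv) holds because

$$E(0,V)=E(0,U)=\mathbb R_+\times[-1,\infty)\times(\{0\}\times\mathbb R\times\mathbb R^d).$$

Suppose that $p(x,\alpha)=0$ and $t=\phi(x)>0$. The second component gives $\alpha\ne0$, and the first gives $Tx=J(t\alpha)$. The third then reads

$$\sum\alpha_vb_v+t^2\|\alpha\|_1\,q(\alpha)=0,$$

contrary to (7). So $(0,u_0)$ is a global minimum.

In (2) we have $\mu=0$, since $g_0=-1$. Taking $\xi=0$ shows that $\nu$ vanishes on $\{0\}\times\mathbb R\times\mathbb R^d$. Taking $u=u_0$ then gives $-\lambda\phi(\xi)+\langle\nu,(T\xi,0,0)\rangle\ge0$ for all $\xi$. As $(T,\phi)$ is onto, $\lambda=0$ and $\nu=0$. ∎

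Convexlikeness of a given order implies that of every lower order. So Theorems 1 and 3 together prove (1).

## 3. Remarks

We first compare our assumptions with those of [8]. Suppose that $F(\cdot,u_0)$ and $G(\cdot,u_0)$ have nonempty values near $x_0$, are uniformly $K$- and $M$-differentiable in the sense of [8], and have Clarke derivatives with domain $X$. Then (ii) holds with $H'$ equal to the product of these derivatives, and (2) is the multiplier rule of [8]. For each $u$, assumption (iii) follows from strong lower semicontinuity with $F(x_0,u)$ and $G(x_0,u)$.

Three of our requirements are not listed in [8]: the full domain in (ii), the case $u=u_0$ of (iii), and the regularity of $p(\cdot,u)$ for $u\ne u_0$. Regularity of the last kind is used there implicitly, when the Lusternik theorem is applied to a combination of $p(\cdot,u)$ and $p(\cdot,u_0)$.

In Theorem 3(a) the set $U$ is a cone, so the problem is convexlike in $(U,\{u_0\})$ at every state. It satisfies all the assumptions of [8, Theorem 1] except surjectivity. Thus, if the other assumptions of that theorem are kept, surjectivity cannot be relaxed to any positive finite codimension. For $d=1$ this failure occurs even with analytic data and a compact parameter set.

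**Example.** Let $X=Y=Z=W=\mathbb R$, $K=M=\mathbb R_+$ and $U=[0,1]\times[-\pi,\pi]$. Take $x_0=0$ and $u_0=(0,0)$. For $u=(a,s)$ put

$$F=-x,\qquad G=x+a\cos\big((1-x^2)s\big),\qquad p=a\sin\big((1-x^2)s\big).$$

Here $A=0$ and $d=1$. The data are affine in $a$, and $(G,p)(0,U)$ is the unit disc. So the problem is convexlike of order $1$ with $V=U$.

For $0<x<1$, the equation $p=0$ forces $a=0$ or $s=0$, and then $G>0$. Hence $(x_0,u_0)$ is a local minimum. But (2) with $\xi=0$ gives $\mu=\nu=0$, and then $\lambda=0$.

The Kuhn–Tucker form of Theorems 1 and 2 follows as in [8, Theorem 2]. Assume in addition that

- there are $\xi$, $u$ and $(y,z)\in H'(\xi)+H(x_0,u)-h_0$ with $-z\in\operatorname{int}M+\mathbb R_+g_0$ and $A\xi+p(x_0,u)=0$;
- $AX+\{p(x_0,u):H(x_0,u)\ne\emptyset\}$ is a neighborhood of zero.

If $\lambda$ were zero in (2), the first condition would give $\mu=0$ and the second would then give $\nu=0$. So $\lambda\ne0$.

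Finally, [8] also treats the constraint $G(x,u)\subset-M$. It is equivalent to $G^\uparrow(x,u)\cap(-M)\ne\emptyset$, where $G^\uparrow(x,u)=\{z:G(x,u)\subset z-M\}$. Theorems 1 and 2 therefore apply to it, with $G^\uparrow$ in place of $G$ in the assumptions and in (2). Theorem 3 applies unchanged, since its examples are single-valued.
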